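# When site-wise autocorrelations certify the mixing of a conclique-based Gibbs sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler for a Markov random field (MRF) is commonly assessed by its smallest effective sample size over single sites. We ask when this quantity controls the efficiency of every statistic, uniformly in the number $n$ of sites. We consider finite-range MRFs on subsets of $\mathbb Z^d$, with any conclique or single-site scan.

For Gaussian fields, such control exists exactly when $d\le4$, and we find its sharp form for $d=2,3,4$. For $d\le3$, the bounds extend, up to powers of $\log n$, to smooth log-concave fields whose conditional curvatures are bounded above and below. For autologistic models with bounded nonnegative dependence parameters and $d\le3$, site-wise efficiency under the symmetric model certifies a spectral gap under every large-scale mean structure. In each dimension $d\ge5$, we construct symmetric autologistic models whose sites all have bounded autocorrelation times, while that of the sample total is at least of order $n^{2/5}$. We also prove, for general positive MRFs, that a site's autocorrelation time bounds the square of its range of spatial dependence.

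## 1 Introduction

Simulation from a Markov random field (MRF) is usually carried out by Gibbs sampling, and the output is usually judged one coordinate at a time. Kaplan, Kaiser, Lahiri, and Nordman (2020) (hereafter [KKLN]) proposed a sampler that updates a whole conclique, or set of non-neighboring sites, in one step. Following Turek et al. (2017), they measured its mixing by
$$
Alg=\min_i\Big\{1+2\sum_{t\ge1}\rho_i(t)\Big\}^{-1},\tag{1}
$$
where $\rho_i$ is the autocorrelation function of the chain at site $i$. They interpret $Alg\cdot M$ as the number of essentially independent data sets in $M$ iterations.

This interpretation requires more than the definition provides. The simulated data sets are used for bootstrap distributions and goodness-of-fit tests, which involve nonlinear functions of all $n$ sites. A slow mode of the chain may be spread over many sites and contribute little to each. The issue is whether such a mode can be hidden from all the sites at once.

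We show that the answer depends on the dimension $d$ of the lattice.

- For Gaussian MRFs of a given range, $Alg$ bounds the relaxation time independently of $n$ if and only if $d\le4$. The coefficients may have either sign and may vary over sites.
- For smooth log-concave MRFs with conditional curvatures bounded above and below, the bounds for $d\le3$ hold up to powers of $\log n$. In the plane, every statistic has autocorrelation time $O(v\log n/Alg)$, where $v$ is the largest standardized marginal variance.
- For autologistic models with bounded nonnegative dependence parameters and $d\le3$, the value of $Alg$ under the symmetric model bounds the relaxation time under every mean structure. This also holds for the homogeneous nearest-neighbor model on cubes in $d=4$. It fails for suitable finite-range models in every $d\ge5$.

Section 2 describes the models and the measures of efficiency. Section 3 gives the positive results, beginning with a general inequality between autocorrelation and spatial dependence. Section 4 provides examples showing their sharpness, and Section 5 has concluding remarks. Proofs are in the appendices.

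### 1.1 Other approaches to assessing convergence

The limitations of coordinate-wise diagnostics have motivated multivariate effective sample sizes (Vats, Flegal, and Jones 2019), though these still concern a chosen list of functions. For general chains, diagnosing convergence is computationally hard (Bhatnagar, Bogdanov, and Mossel 2011). Comparison theorems transfer spectral gaps or entropy inequalities between scans (Chlebicka, Łatuszyński, and Miasojedow 2025; Gaitonde and Mossel 2024; Blanca and Rafid 2026), but they start from control of all functions.

The closest local-to-global results are those of Holley (1985) for attractive spin systems, where sufficiently fast polynomial convergence at a site implies exponential convergence. That hypothesis concerns extreme starting states and a rate of order $t^{-d}$ or faster. Our hypothesis is only a bound on the sum of stationary autocorrelations.

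Montanari and Semerjian (2006) bounded a local correlation time below by the first power of a point-to-set correlation length. Quadratic relations are known when the local time is replaced by the inverse of the global spectral gap (Gosset and Huang 2016; Masaoka, Soejima, and Watanabe 2025). Theorem 1 is both local and quadratic.

The distinction between integrated autocorrelation times and relaxation times is familiar in physics (cf. Sokal 1997), and a Fourier calculation for the homogeneous Gaussian field already points to $d=4$. The work here lies in treating inhomogeneous and non-Gaussian models. For binary models we build on Bauerschmidt and Dagallier (2024), who combined a renormalization flow with the correlation inequality of Ding, Song, and Sun (2023). Their global bounds necessarily diverge at criticality, whereas the site-wise bound of Theorem 4 stays finite.

## 2 MRF models and measures of efficiency

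### 2.1 MRF formulation and scans

Let $\Lambda$ be a set of $n\ge2$ sites, with symmetric neighborhoods $\mathcal N_i$ of size at most $\Delta$. Let $Y=(Y_i)_{i\in\Lambda}$ have a law $\mu$ with a positive density relative to a product measure, and with $0<\operatorname{Var}Y_i<\infty$. The full conditional law of $Y_i$ is assumed to depend only on the observations in $\mathcal N_i$. By positivity, the global Markov property holds. In particular, the observations in a conclique are independent given all the others.

The field has *range $r$ in dimension $d$* if $\Lambda\subset\mathbb Z^d$ and $|i-j|_\infty\le r$ for all neighbors $i,j$. The shape of $\Lambda$ is arbitrary.

A *scan* is an ordered partition of $\Lambda$ into concliques $\mathcal C_1,\dots,\mathcal C_Q$. Let $P_A$ denote conditional expectation given the observations outside $A$. One iteration of the conclique-based Gibbs sampler has transition operator
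$$
T=P_{\mathcal C_1}\cdots P_{\mathcal C_Q}.
$$
The case $Q=n$ is the single-site sampler, in any order.

### 2.2 Algorithmic efficiency and relaxation time

Let $\|T\|$ be the norm of $T$ on the centered functions in $L^2(\mu)$, and define the relaxation time
$$
t_{\rm rel}=(1-\|T\|)^{-1}.
$$
We assume that $\|T\|<1$. This property does not depend on the scan (Chlebicka, Łatuszyński, and Miasojedow 2025, Theorem 3.1). It is automatic on finite state spaces, and Appendix B verifies it for our continuous models.

For nonconstant $f\in L^2(\mu)$, the asymptotic variance and the integrated autocorrelation time are
$$
\sigma^2(f)=\operatorname{Var}f+2\sum_{t\ge1}\operatorname{Cov}(f,T^tf),\qquad \tau(f)=\frac{\sigma^2(f)}{\operatorname{Var}f}.
$$
Write $\sigma_i^2=\sigma^2(Y_i)$. Then $1/Alg=\max_i\tau(Y_i)$ and
$$
1\le 1/Alg\le\sup_f\tau(f)\le2t_{\rm rel}.\tag{2}
$$
The first inequality is shown in Appendix A, and the last follows by summing a geometric series. Thus an upper bound on $t_{\rm rel}$ in terms of $Alg$ guarantees an effective sample size for every statistic.

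## 3 Certifying convergence from site-wise autocorrelations

### 3.1 Autocorrelation and the range of dependence

Let $\operatorname{dist}$ denote distance in the neighborhood graph. For $R=0,1,2,\dots$, put
$$
\psi_i(R)=\operatorname{Var}\big(E[Y_i\mid Y_j:\operatorname{dist}(i,j)\ge R]\big).
$$
This is the variance of $Y_i$ explained jointly by all observations at distance $R$ or more. It is nonincreasing in $R$.

**Theorem 1.** *For every MRF and scan as in Section 2, and every site $i$,*
$$
\sum_{R\ge0}(R+1)\,\psi_i(R)\le\min\{2Q,\ 8(\Delta+1)^3\}\,\sigma_i^2.\tag{3}
$$

No lattice structure, monotonicity or convexity is required. If the observations at distance $R$ explain a fraction $\alpha$ of the variance of $Y_i$, then $\tau(Y_i)\ge\alpha R^2/(4Q)$. In the plane, the weight $R+1$ in (3) also bounds, up to a constant, the number of sites in a shell of radius $R$. This has the following consequence.

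**Corollary 1.** *If the field also has range $r$ in dimension $d\le2$, then for all real $(a_i)$,*
$$
\operatorname{Var}\Big(\sum_ia_iY_i\Big)\le C\sum_ia_i^2\sigma_i^2\le\frac C{Alg}\sum_ia_i^2\operatorname{Var}Y_i,
$$
*where $C$ depends only on $r$.*

Covariance bounds of this kind are known to follow from a global spectral gap (Anari et al. 2024). In the plane, single-site information suffices.

### 3.2 Gaussian and log-concave models

Suppose that $\mu$ has density proportional to $e^{-H}$ on $\mathbb R^\Lambda$, where
$$
H\text{ is smooth and convex},\qquad 1\le\partial_{ii}H\le L\quad\text{for all }i.\tag{4}
$$
Coordinates may be rescaled to achieve (4), as this changes neither $Alg$ nor $t_{\rm rel}$. Every Gaussian MRF then satisfies (4) with $L=1$. The posterior of a latent Gaussian MRF under logistic observations, with fixed hyperparameters, is a non-Gaussian example.

Let $v=\max_i\operatorname{Var}Y_i$ and $S=\max_i\sigma_i^2$. Under (4), we show that
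$$
1/L\le S\le v/Alg\le Alg^{-2}.\tag{5}
$$

Let $\lambda$ be the largest eigenvalue of the covariance matrix of $Y$. Let $p$ be the least constant such that $\operatorname{Var}f\le p\,E|\nabla f|^2$ for all smooth $f$, and put $\zeta=p/\lambda\ge1$. Gaussian laws have $\zeta=1$. Klartag (2023) proved that $\zeta\le C_0\log n$ for every log-concave law on $\mathbb R^n$, with $C_0$ universal.

**Theorem 2.** *Suppose that the field has range $r$ in dimension $d$ and satisfies (4). There is $C=C(d,r,L)$ such that, for every scan,*
$$
t_{\rm rel}\le
\begin{cases}
C\zeta S,& d\le2,\\
C(\zeta^2S)^2,& d=3,\\
\exp(C\zeta^2S),& d=4,\\
C\zeta\sqrt{nS},& d\ge5.
\end{cases}\tag{6}
$$

For planar fields, (2), (5) and (6) give
$$
\frac1{Alg}\le\sup_f\tau(f)\le\frac{Cv\log n}{Alg},
$$
and the logarithm can be omitted in the Gaussian case. When $v$ is bounded, $Alg\cdot M$ is therefore the worst effective sample size over all statistics, up to a factor $O(\log n)$.

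### 3.3 Autologistic models

For binary data, write $X_i=2Y_i-1$ and consider
$$
\mu_{J,h}(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{-1,1\}^\Lambda.\tag{7}
$$
Here $J$ is symmetric, vanishes except between neighbors, and satisfies $0\le J_{ij}\le B$. In the centered parameterization of [KKLN], the dependence parameters are $\eta_{ij}=4J_{ij}$. The *symmetric model* $h=0$ corresponds to large-scale parameters $\kappa_i\equiv1/2$. Let $Alg_0$ be the value of (1) for $\mu_{J,0}$ under any one scan.

**Theorem 3.** *Suppose that (7) has range $r$ in dimension $d$. For every $h\in\mathbb R^\Lambda$ and every scan, the sampler for $\mu_{J,h}$ satisfies the following, where $C=C(r,B)$.*

1. *If $d\le2$, then $t_{\rm rel}\le\exp(C/Alg_0)$.*
2. *If $d=3$, then $t_{\rm rel}\le\exp\{\exp(C/Alg_0^2)\}$.*
3. *If $\Lambda$ is a cube in $\mathbb Z^4$, $J$ is a constant nearest-neighbor interaction, and $Alg_0\ge a>0$, then $t_{\rm rel}$ is bounded by a constant depending only on $a$ and $B$.*

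Consider any family of nonnegative interactions with common $r$ and $B$ in dimension $d\le3$. By (2) and Theorem 3, $Alg_0$ is bounded away from zero on this family if and only if the relaxation times are bounded over all mean structures and scans. The interactions may vary arbitrarily over sites, and no weak-dependence condition is imposed.

## 4 Illustrations of sharpness

Some distributional assumption is needed even in the plane. Let $X$ follow a low-temperature symmetric Ising model, and set $Y_i=\xi_i(2+X_i)$ with independent fair signs $\xi_i$. Each update redraws the sign, so $Alg=1$, while the magnitudes evolve as slowly as the Ising sampler. The examples below satisfy the distributional assumptions of Section 3.

### 4.1 Gaussian fields

**Proposition 1.** *For $d=2,3,4$, there are Gaussian fields of range 2, with unit conditional variances and arbitrarily large $S$, for which $\tau(\sum_iY_i)$ is at least $cS$, $cS^2$ and $e^{cS}$, respectively. For $d\ge5$, there are such fields with arbitrarily large $n$ for which instead*
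$$
S\le1/c,\qquad Alg\ge c,\qquad \tau\Big(\sum_iY_i\Big)\ge\sqrt n .
$$
*Here $c=c(d)>0$, and the statements hold for every scan.*

Thus the bounds in (6) are sharp for Gaussian fields when $d=2,3,4$, and so is the dependence on $n$ when $d\ge5$.

### 4.2 Autologistic fields near criticality

**Theorem 4.** *For every $d\ge5$, there are $r<\infty$, $c>0$ and symmetric models (7) of range $r$ in dimension $d$, with $B=1$ and arbitrarily large $n$, such that every scan satisfies*
$$
Alg\ge c\qquad\text{and}\qquad\tau\Big(\sum_iY_i\Big)\ge c\,n^{2/5}.
$$

These models have a transitive symmetry group and a fixed neighborhood size. The statistic that mixes slowly is the sample proportion of ones, yet the diagnostic (1) stays bounded away from zero.

## 5 Concluding remarks

In two and three dimensions, the results justify using site-wise efficiency as evidence of global mixing for the Gaussian, log-concave and symmetric autologistic models considered here. From dimension five on, that use is not justified even for these models. The results concern the population value of $Alg$, not its estimation from a finite run, and the constants in Theorem 3 are too large for numerical use.

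Theorem 3 computes the diagnostic under the symmetric model, and we do not expect that this can be dropped. In the low-temperature plus phase of the planar Ising model, the continuous-time dynamics has integrable spin autocorrelations (Lubetzky et al. 2013) but no spectral gap (cf. Bodineau and Martinelli 2002).

Two questions remain open. One is whether part 3 of Theorem 3 extends to arbitrary nonnegative finite-range interactions in $d=4$. The other is whether the bound in part 1 can be made polynomial.

## Appendix A: Variance inequalities and proof of Theorem 1

Norms and inner products of functions are those of $L^2(\mu)$. Write $D_A=I-P_A$, let $\Gamma$ be the covariance matrix of $Y$, and define
$$
\mathcal E(\varphi)=\sum_i\|D_i\varphi\|^2,\qquad
\|f\|_{-1}^2=\sup_{\varphi\text{ nonconstant}}\frac{\operatorname{Cov}(f,\varphi)^2}{\mathcal E(\varphi)}.
$$
Inequality (9) below is the detectability lemma of Aharonov et al. (2009). We include the short proof due to Anshu, Arad, and Vidick (2016), because it is reused in Appendix B.

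**Lemma 1.** *For every scan and all $f,\varphi\in L^2(\mu)$,*
$$
\operatorname{Cov}(f,\varphi)^2\le\sigma^2(f)\sum_q\|D_{\mathcal C_q}\varphi\|^2\le\sigma^2(f)\,\mathcal E(\varphi),\tag{8}
$$
$$
\mathcal E(T\varphi)\le\Delta^2\big(\|\varphi\|^2-\|T\varphi\|^2\big),\tag{9}
$$
$$
\|f\|_{-1}^2\le\sigma^2(f)\le2\operatorname{Var}f+4\Delta^2\|f\|_{-1}^2.\tag{10}
$$

*Proof.* Center $f$ and let $g=(I-T)^{-1}f$. Then
$$
\sigma^2(f)=2\langle f,g\rangle-\|f\|^2=\|g\|^2-\|Tg\|^2.
$$
Put $g_Q=g$, $g_{q-1}=P_{\mathcal C_q}g_q$ and $u_q=D_{\mathcal C_q}g_q$. Telescoping gives $f=\sum_qu_q$ and $\sigma^2(f)=\sum_q\|u_q\|^2$. Since $\langle f,\varphi\rangle=\sum_q\langle u_q,D_{\mathcal C_q}\varphi\rangle$, Cauchy–Schwarz gives the first inequality in (8). The second is the Efron–Stein inequality, applied conditionally within each conclique.

For (9), write $T$ as a product of $n$ single-site projections, and let $\varphi^{(j)}$ be the function to which $P_j$ is applied in computing $T\varphi$. Then
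$$
\sum_j\|D_j\varphi^{(j)}\|^2=\|\varphi\|^2-\|T\varphi\|^2.
$$
Immediately after $P_i$ is applied, $D_i$ of the current function vanishes. A later $P_j$ with $j\notin\mathcal N_i$ commutes with $D_i$ and cannot increase this norm. A later $P_j$ with $j\in\mathcal N_i$ increases it by at most $\|D_j\varphi^{(j)}\|$. Hence
$$
\|D_iT\varphi\|^2\le\Delta\sum_{j\in\mathcal N_i}\|D_j\varphi^{(j)}\|^2,
$$
and summing over $i$ proves (9).

The lower bound in (10) follows from (8). For the upper bound, (9) gives
$$
\sigma^2(f)=\|f\|^2+2\langle f,Tg\rangle\le\|f\|^2+2\Delta\|f\|_{-1}\sigma(f)\le\|f\|^2+\tfrac12\sigma^2(f)+2\Delta^2\|f\|_{-1}^2.\qquad\square
$$

We record four consequences. First, taking $\varphi=f$ in (8) gives
$$
\tau(f)\ge\operatorname{Var}f/\mathcal E(f).\tag{11}
$$
Second, $\mathcal E(Y_i)\le\operatorname{Var}Y_i$, so that
$$
\operatorname{Var}Y_i\le\|Y_i\|_{-1}^2\le\sigma_i^2\le(2+4\Delta^2)\|Y_i\|_{-1}^2.\tag{12}
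$$
In particular, $Alg\le1$. Third, suppose that all full conditional variances are at most one. Taking $\varphi=\sum_j\Gamma_{ij}Y_j$ in (8) gives
$$
(\Gamma^2)_{ii}\le\sigma_i^2.\tag{13}
$$
Finally, since $1-\|T\|\ge(1-\|T\|^2)/2$,
$$
\|T\varphi\|^2\le K(\|\varphi\|^2-\|T\varphi\|^2)\text{ for all centered }\varphi\quad\Longrightarrow\quad t_{\rm rel}\le2(1+K).\tag{14}
$$

**Proof of Theorem 1.** Let
$$
M_R=E[Y_i-EY_i\mid Y_j:\operatorname{dist}(i,j)\ge R].
$$
This is a reverse martingale which is eventually zero. By the Markov property, $M_R$ depends only on the observations in the sphere $\Sigma_R=\{j:\operatorname{dist}(i,j)=R\}$. Put
$$
\varphi=\sum_R(R+1)M_R,\qquad V=\operatorname{Cov}(Y_i,\varphi)=\sum_R(R+1)\psi_i(R).
$$

Fix a conclique $\mathcal C$ and condition on the observations outside it. Those inside are independent and the spheres are disjoint, so the $M_R$ are conditionally independent. Therefore
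$$
\|D_{\mathcal C}\varphi\|^2=\sum_R(R+1)^2\|D_{\mathcal C}M_R\|^2.
$$
Moreover, $P_{\mathcal C}M_R=P_{\mathcal C\cap\Sigma_R}M_R$. This is the best $L^2$ approximation of $M_R$ by a function not involving the sites in $\mathcal C\cap\Sigma_R$. As $M_{R+1}$ is one such function,
$$
\|D_{\mathcal C}M_R\|^2\le\|M_R-M_{R+1}\|^2=\psi_i(R)-\psi_i(R+1).
$$
Summation by parts now yields $\|D_{\mathcal C}\varphi\|^2\le\sum_R(2R+1)\psi_i(R)\le2V$. By (8), $V^2\le2QV\sigma_i^2$, which proves the first bound.

For the second, greedy coloring provides another scan with at most $\Delta+1$ concliques. By (12), its asymptotic variance at site $i$ is at most $(2+4\Delta^2)\sigma_i^2\le4(\Delta+1)^2\sigma_i^2$. Apply the first bound to that scan. $\square$

**Proof of Corollary 1.** Write $M_R^i$ for the martingale above, and suppose that $\operatorname{dist}(i,j)\ge2R$. Every site on which $M^i_R$ depends is at distance at least $R$ from $j$. Conditioning twice gives
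$$
\Gamma_{ij}=\operatorname{Cov}(M^i_R,Y_j)=\operatorname{Cov}(M_R^i,M_R^j).
$$
For a field of range $r$ in any dimension, it follows that
$$
|\Gamma_{ij}|\le\{\psi_i(R_{ij})\psi_j(R_{ij})\}^{1/2},\qquad R_{ij}=\lfloor|i-j|_\infty/(2r)\rfloor.\tag{15}
$$
By the arithmetic–geometric mean inequality, $a^\top\Gamma a\le\sum_ia_i^2\sum_j\psi_i(R_{ij})$. At most $C(R+1)^{d-1}$ sites $j$ have $R_{ij}=R$, so (3) completes the proof when $d\le2$. $\square$

## Appendix B: Proofs for continuous models

Under (4), each full conditional law has Poincaré constant at most one, and its variance lies in $[1/L,1]$. These are the one-dimensional Brascamp–Lieb and Cramér–Rao inequalities. Thus (11) gives $\operatorname{Var}Y_i\le\tau(Y_i)$, and (5) follows with (12). We also have $p\ge\lambda\ge1/L$. Convexity gives $|\partial_{ij}H|\le L$, and this derivative vanishes for distinct non-neighbors.

**Proof of Theorem 2.**

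*Step 1: $t_{\rm rel}\le Cp$.* Let $\varphi$ be bounded and continuously differentiable, with bounded gradient. The full conditionals have Gaussian tails, so we may differentiate under the integral. For $i\ne j$,
$$
\partial_iP_j\varphi=P_j\partial_i\varphi-\operatorname{Cov}_j(\varphi,\partial_iH),
$$
where the subscript refers to the full conditional at $j$. The conditional Poincaré inequality gives $\operatorname{Var}_j(\partial_iH)\le L^2\,\mathbf 1\{j\in\mathcal N_i\}$. Hence $P_j$ preserves this class of functions, and
$$
\|\partial_iP_j\varphi\|\le\|\partial_i\varphi\|+L\,\mathbf 1\{j\in\mathcal N_i\}\,\|D_j\varphi\|.
$$
Since $\partial_iP_i\varphi=0$, the argument for (9), with $\partial_i$ in place of $D_i$, gives
$$
E|\nabla T\varphi|^2\le L^2\Delta^2(\|\varphi\|^2-\|T\varphi\|^2).
$$
The definition of $p$, density and (14) yield $t_{\rm rel}\le2(1+L^2\Delta^2p)\le Cp$. In particular, $\|T\|<1$.

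*Step 2: the cases $d\le2$ and $d\ge5$.* For $d\le2$, Corollary 1 gives $\lambda\le CS$. In any dimension, (13) gives $\lambda^2\le\operatorname{tr}\Gamma^2\le nS$. As $p=\zeta\lambda$, both cases follow from Step 1.

*Step 3: modulating the leading eigenvector.* Let $a$ be a real unit vector with $\Gamma a=\lambda a$. For $\theta\in[-\pi,\pi]^d$, let $b_j=e^{\mathrm i\theta\cdot j}a_j$. We claim that
$$
b^*\Gamma b\ge\frac{\lambda}{1+Cp|\theta|^2}.\tag{16}
$$
The argument adapts the plane-wave device of Mermin (1967), with an approximate solution of a Poisson equation in place of a continuous symmetry.

For a smooth, compactly supported, complex vector field $z$, put $\delta z=\sum_j(z_j\partial_jH-\partial_jz_j)$. Integration by parts gives
$$
E[\varphi\,\delta z]=E\sum_jz_j\partial_j\varphi,\qquad
E|\delta z|^2=E\sum_{j,k}\big(\partial_{jk}H\,z_j\bar z_k+\partial_kz_j\,\partial_j\bar z_k\big).\tag{17}
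$$
The functions $\delta\nabla g$, for real $g\in C_c^\infty$, are dense among the centered functions in $L^2(\mu)$ (Cordero-Erausquin, Fradelizi, and Maurey 2004). Choose a sequence of such $g$ for which $w=\nabla g$ satisfies $\delta w\to a^\top(Y-EY)$. Then
$$
\|\delta w\|^2\to\lambda,\qquad E[a^\top w]\to\lambda.
$$
Also $E|w|^2=\operatorname{Cov}(g,\delta w)\le(pE|w|^2)^{1/2}\|\delta w\|$, so $E|w|^2\le p\|\delta w\|^2$.

Set $z_j=e^{-\mathrm i\theta\cdot j}w_j$. Applying the second identity in (17) to both $z$ and $w$,
$$
E|\delta z|^2-\|\delta w\|^2=-\sum_{j,k}\{1-\cos(\theta\cdot(j-k))\}\,E\big[\partial_{jk}H\,w_jw_k+(\partial_{jk}g)^2\big].
$$
The squared terms contribute a nonpositive amount. The others involve only neighbors, and contribute at most $C|\theta|^2E|w|^2$. Thus $E|\delta z|^2\le(1+Cp|\theta|^2)\|\delta w\|^2$.

By the first identity in (17), $E[b^\top(Y-EY)\,\delta z]=E[a^\top w]$. Cauchy–Schwarz and passage to the limit give $\lambda^2\le(b^*\Gamma b)\,\lambda(1+Cp|\theta|^2)$, which is (16).

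*Step 4: averaging over frequencies.* As $b$ is a unit vector, $b^*\Gamma^2b\ge(b^*\Gamma b)^2$. Averaging over $\theta$ removes the off-diagonal entries of $\Gamma^2$. By (13) and (16),
$$
S\ge\sum_ja_j^2(\Gamma^2)_{jj}\ge\frac1{\zeta^2(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\theta}{(p^{-1}+C|\theta|^2)^2}.
$$
For $d=3$, the region $|\theta|\le(Lp)^{-1/2}$ gives $\zeta^2S\ge c\sqrt p$. For $d=4$, the region $(Lp)^{-1/2}\le|\theta|\le\pi$ gives $\zeta^2S\ge c\log(\pi^2Lp)$. Step 1 and $\zeta^2S\ge1/L$ complete the proof. $\square$

**Proof of Proposition 1.** Take the torus $(\mathbb Z/m\mathbb Z)^d$, with $m\ge4$ even. Fold each coordinate by sending $x$ to $2x$ if $0\le x<m/2$, and to $2(m-x)-1$ otherwise. This embeds the nearest-neighbor graph in $\mathbb Z^d$ with range 2.

For $0<\varepsilon\le1/2$, let $Y_i$ have conditional variance one and conditional mean $(1-\varepsilon)(2d)^{-1}\sum_{j\in\mathcal N_i}Y_j$. The residuals $D_jY_j=(\Gamma^{-1}Y)_j$ have unit variance, and
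$$
\operatorname{Cov}(Y_i,\varphi)=\sum_j\Gamma_{ij}\langle D_jY_j,D_j\varphi\rangle.
$$
Hence $\|Y_i\|_{-1}^2\le(\Gamma^2)_{ii}$. By (12), (13) and Fourier diagonalization,
$$
S\asymp(\Gamma^2)_{ii}\asymp m^{-d}\sum_k(\varepsilon+|k|^2)^{-2},
$$
where $k\in(-\pi,\pi]^d$ runs over the torus frequencies.

For $m$ large depending on $\varepsilon$, this has order $\varepsilon^{-1}$, $\varepsilon^{-1/2}$ and $\log(1/\varepsilon)$ when $d=2,3,4$, respectively. For $d\ge5$ and $\varepsilon=n^{-1/2}$ it is bounded, and $Alg\ge1/S$ because $\operatorname{Var}Y_i\ge1$. In all cases, (11) gives $\tau(\sum_iY_i)\ge1/\varepsilon$. $\square$

## Appendix C: Proof of Theorem 3

We apply Appendix A to $X$, which has the same autocorrelations as $Y$. Let $G_s$ be the covariance matrix of $\mu_{sJ,0}$, and let $G=G_1$. For $0\le s\le1$ and every field $z\in\mathbb R^\Lambda$,
$$
0\le\operatorname{Cov}_{\mu_{sJ,z}}(X_i,X_j)\le(G_s)_{ij}\le G_{ij}.\tag{18}
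$$
The first inequality is the FKG inequality, and the last is Griffiths' inequality. The middle one is due to Ding, Song, and Sun (2023).

Part (a) of the next lemma is a variance version of the bound of Bauerschmidt and Dagallier (2024). Part (b) differentiates the same flow, as is done in constructing transport maps (cf. Shenfeld 2024). It keeps entrywise bounds on the derivative, so that the conclusion involves one column of a matrix and not its operator norm.

**Lemma 2.** *Let $A$ be positive semidefinite, with nonnegative entries, and equal to $J$ off the diagonal. Let $K_t$ solve $K_t'=AG_{1-t}K_t$ with $K_0=I$. Under $\mu_{J,h}$, for every $h$:*

*(a) $\operatorname{Var}f\le\exp(\|A\|\,\|G\|)\,\mathcal E(f)$ for all $f$;*

*(b) $\|X_i\|_{-1}^2\le\sum_j(K_1)_{ji}^2$.*

*Proof.* Let $m_t(z)$ and $\Gamma_t(z)$ be the mean and covariance of $\mu_{(1-t)J,z}$. For a standard Brownian motion $\mathsf B$, solve
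$$
dZ_t=A\,m_t(Z_t)\,dt+A^{1/2}d\mathsf B_t,\qquad Z_0=h,
$$
and put $\nu_t=\mu_{(1-t)J,Z_t}$. This is stochastic localization (cf. Eldan, Koehler, and Zeitouni 2022). Replacing $J$ by $A$ in (7) does not change the law, and Itô's formula gives
$$
d\nu_t(x)=\nu_t(x)\,(x-m_t(Z_t))^\top A^{1/2}d\mathsf B_t.
$$
Thus $\mu_{J,h}=\mathbb E\nu_1$, where $\nu_1$ is a product measure. For any law $\nu$, the quantity $\|D_jf\|_\nu^2$ is the minimum of $\nu[(f-g)^2]$ over functions $g$ not involving $x_j$. It is therefore concave in $\nu$, and
$$
\mathbb E\|D_jf\|_{\nu_1}^2\le\|D_jf\|^2.\tag{19}
$$

(a) By (18), $\|\Gamma_t(z)\|\le\|G\|$. Hence
$$
\frac d{dt}\mathbb E\operatorname{Var}_{\nu_t}f=-\mathbb E\big|A^{1/2}\operatorname{Cov}_{\nu_t}(X,f)\big|^2\ge-\|A\|\,\|G\|\,\mathbb E\operatorname{Var}_{\nu_t}f.
$$
Integrate over $[0,1]$, apply the Efron–Stein inequality to $\nu_1$, and use (19).

(b) The noise is additive and the drift has bounded derivatives. So $U_t=\partial Z_t/\partial h$ exists pathwise and solves $U_t'=A\Gamma_t(Z_t)U_t$ with $U_0=I$. Comparing Picard series and using (18) gives $0\le U_1\le K_1$ entrywise. Differentiating $\mu_{J,h}(f)=\mathbb E\nu_1(f)$ in $h_i$ yields
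$$
\operatorname{Cov}(X_i,f)=\mathbb E\sum_j(U_1)_{ji}\operatorname{Cov}_{\nu_1}(X_j,f).
$$
As $\nu_1$ is a product measure, $|\operatorname{Cov}_{\nu_1}(X_j,f)|\le\|D_jf\|_{\nu_1}$. By (19), $|\operatorname{Cov}(X_i,f)|\le\sum_j(K_1)_{ji}\|D_jf\|$, and Cauchy–Schwarz proves (b). $\square$

**Proof of Theorem 3.** Take $A=J+\Delta BI$. Lemma 2(a), (9) and (14) give, for every $h$ and every scan,
$$
t_{\rm rel}\le2+2\Delta^2\exp(2\Delta B\|G\|).
$$
It remains to bound $\|G\|$. Note that $\|G\|\le\chi:=\max_i\sum_jG_{ij}$. The rest of the proof concerns the symmetric model, under which $\sigma^2(X_i)\le1/Alg_0$.

*Part 1.* Corollary 1 gives $\|G\|\le C/Alg_0$.

*Part 2.* By Theorem 1, $\sum_R(R+1)\psi_k(R)\le s$ for every site $k$, where $s=C/Alg_0\ge1$. Monotonicity then gives $\psi_k(R)\le2s/(R+1)^2$.

Fix $i$ and consider the shell $\mathcal S_R=\{k:R_{ik}=R\}$, which has at most $C(R+1)^2$ sites. By (15),
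$$
\sum_{k\in\mathcal S_R}G_{ik}\le C\{s(R+1)^2\psi_i(R)\}^{1/2}.
$$
For any integer $R_*\ge1$,
$$
\min_{1\le R\le R_*}(R+1)^2\psi_i(R)\le s\Big/\sum_{R=1}^{R_*}\frac1{R+1}.
$$
Take $R_*=\lceil\exp(C_1s^2)\rceil$ with $C_1$ large. Then some $R\le R_*$, depending on $i$, satisfies $\sum_{k\in\mathcal S_R}G_{ik}\le1/2$.

The inequality of Simon (1980) states that $G_{ij}\le\sum_{k\in\mathcal S}G_{ik}G_{kj}$ whenever $\mathcal S$ separates $i$ from $j$ in the neighborhood graph. The shell $\mathcal S_R$ has thickness $2r$, so it separates $i$ from every $j$ with $R_{ij}>R$. Bounding the remaining correlations by one gives
$$
\sum_jG_{ij}\le CR_*^3+\chi/2.
$$
Maximizing over $i$ yields $\chi\le\exp(C/Alg_0^2)$.

*Part 3.* Let the cube have side $m$ and interaction $\beta$. By (13), $\sum_jG_{ij}^2\le1/a$ for every $i$. We use two facts about the infinite-volume nearest-neighbor model on $\mathbb Z^4$ with free boundary conditions:

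- at the critical value $\beta_c$, the sum of squared correlations is infinite (Duminil-Copin and Panis 2025);
- for $\beta<\beta_c$, the sum of correlations is finite (Aizenman, Barsky, and Fernández 1987).

By the first fact, monotone convergence and finite-volume continuity, there are $m_0$ and $\beta_0<\beta_c$, depending only on $a$, for which $\sum_jG_{ij}^2>1/a$ at some site. Griffiths' inequality forces $m<m_0$ or $\beta<\beta_0$. In the first case $\chi\le m_0^4$. In the second, $\chi$ is at most the finite infinite-volume sum at $\beta_0$. $\square$

## Appendix D: Proof of Theorem 4

*Step 1: the model.* Fix $d\ge5$ and an integer $N$, to be chosen depending only on $d$. Place a block of $N$ sites at each point of $(\mathbb Z/m\mathbb Z)^d$, with $m\ge4$ even, so that $n=Nm^d$. Define
$$
W_{(x,a),(y,b)}=w(x-y)/N,\qquad w(0)=\tfrac12,\quad w(\pm e_l)=\tfrac1{4d},
$$
with $w=0$ otherwise. Folding the torus as in Appendix B and laying each block along the first axis gives range at most $3N$ in $\mathbb Z^d$.

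The matrix $W$ has row sums one and vanishes on vectors with zero block sums. On block-constant vectors it has Fourier eigenvalues $\hat w(k)\in[0,1]$, with $1-\hat w(k)\asymp|k|^2$. In particular, $W$ is positive semidefinite.

Let $G^{(u)}$ be the covariance matrix under the law proportional to $\exp(ux^\top Wx/2)$. This law is invariant under translations and under permutations within blocks. So $G^{(u)}$ preserves both subspaces, and it has Fourier eigenvalues $\hat g_u(k)$ on block-constant vectors. Its row sum is $\chi_u=\hat g_u(0)$, with $\chi_0=1$ and $0\le\hat g_u(k)\le\chi_u$.

*Step 2: growth of $\chi_u$.* This step follows Aizenman (1982). Dropping the superscript, let
$$
U_4(i,j,k,l)=E[X_iX_jX_kX_l]-G_{ij}G_{kl}-G_{ik}G_{jl}-G_{il}G_{jk}.
$$
The inequality of Lebowitz (1974) and the tree bound of Aizenman (1982) state that
$$
-2\sum_zG_{iz}G_{jz}G_{kz}G_{lz}\le U_4(i,j,k,l)\le0.
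$$
Differentiation gives $\chi_u'=\chi_u^2+\frac12\sum_{j,k,l}W_{kl}U_4(i,j,k,l)$. By transitivity, therefore,
$$
(1-b_u)\chi_u^2\le\chi_u'\le\chi_u^2,\qquad b_u=(GWG)_{zz}=\frac1{Nm^d}\sum_k\hat w(k)\hat g_u(k)^2.\tag{20}
$$

The block sums divided by $\sqrt N$ form a nearest-neighbor ferromagnet on an even torus, with a common single-site measure. The infrared bound of Fröhlich, Simon, and Spencer (1976) gives $\hat g_u(k)\le\{u(1-\hat w(k))\}^{-1}$ for $k\ne0$. For $u\le1/2$, the upper bound in (20) gives $\chi_u\le2$. Combining these, for all $u\ge0$,
$$
\hat g_u(k)\le\ell_k:=\frac2{1-\hat w(k)},\qquad k\ne0.
$$

Put $\chi_*=m^{2d/5}$. As $d>4$, the sum $m^{-d}\sum_{k\ne0}\ell_k^2$ is bounded uniformly in $m$. Hence $b_u\le C_d/N$ whenever $\chi_u\le\chi_*$. Choose $N\ge10C_d$. Then
$$
\chi_u'\ge\tfrac9{10}\chi_u^2\qquad\text{while }\chi_u\le\chi_*.\tag{21}
$$
Consequently $\chi_u$ first reaches $\chi_*$ at some $u=\beta\le10/9$. Let $A=\beta W$, and let $J$ be its off-diagonal part, whose entries lie in $[0,1]$.

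*Step 3: the total is slow.* Under $\mu_{J,0}$, the statistic $\sum_iX_i$ has variance $n\chi_*$, while $\mathcal E(\sum_iX_i)\le n$. By (11),
$$
\tau\Big(\sum_iY_i\Big)=\tau\Big(\sum_iX_i\Big)\ge\chi_*=(n/N)^{2/5}.
$$

*Step 4: every site is fast.* The matrix $K_1$ of Lemma 2 is the identity on vectors with zero block sums. On the Fourier mode $k$, it has eigenvalue
$$
\hat K(k)=\exp\Big\{\hat w(k)\int_0^\beta\hat g_u(k)\,du\Big\}.
$$
Change variables from $u$ to $\chi_u$ and use (21). For $k\ne0$,
$$
\log\hat K(k)\le\frac{10}9\int_1^\infty\frac{\min(\chi,\ell_k)}{\chi^2}\,d\chi=\frac{10}9(1+\log\ell_k).
$$
In the same way, $\hat K(0)\le\chi_*^{10/9}$. The matrix $K_1$ is symmetric and invariant under a transitive group, so
$$
\sum_j(K_1)_{ji}^2=\frac{\operatorname{tr}K_1^2}n\le1+m^{-d}\chi_*^{20/9}+Cm^{-d}\sum_{k\ne0}|k|^{-40/9}.
$$
The middle term equals $m^{-d/9}$. The last term is bounded uniformly in $m$, because $40/9<5\le d$. Lemma 2(b) and (12) now bound $\sigma^2(X_i)$ by a constant depending only on $d$, for every site and every scan. Since $\operatorname{Var}X_i=1$, this proves $Alg\ge c$. $\square$
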